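\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{A sharp information lag threshold for non-zero sum differential games of stochastic differential delayed equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when noise forces a non-zero sum game of a nonlinear stochastic differential delayed equation to have a unique open-loop Nash equilibrium. The noise is additive, the controls act along it, the control costs are separate and strongly convex, and the marginal rewards are bounded and Lipschitz. The players observe the noise with individual lags that obey a triangle inequality, and they see its controlled components with lag at most $\delta$. Let $M$ be an explicit bound on how far their best replies can move the drift. We prove that if $M^2\delta\le\pi/(2e)$, then on every horizon the Hamiltonian system, a fully coupled anticipated forward-backward equation with filters, has exactly one solution. Hence there is at most one equilibrium, and exactly one if each payoff is concave in its player's control. No monotonicity or commutation condition is used. The constant is the best one valid for all numbers of players: above it we find the critical horizon, below which the conclusion persists and beyond which some concave game has at least three equilibria. As applications, we treat linear-quadratic games with compact control sets and small lags, and a pension fund problem.
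\end{abstract}

\section{Introduction}

There are two classical ways to solve a fully coupled forward-backward stochastic differential equation (FBSDE) on an arbitrary horizon. One assumes monotonicity of the coefficients, see Hu and Peng \cite{HuPeng} and Peng and Wu \cite{PengWu}. The other assumes non-degeneracy of the noise and uses a parabolic equation in the Markovian case, see Ma, Protter and Yong \cite{MPY} and Delarue \cite{Del02}. For coupled equations with path-dependent coefficients, Hu, Ren and Touzi \cite{HRT} obtained global solutions under a condition of the first kind.

When the state has a delay, the adjoint equation is an anticipated backward equation in the sense of Peng and Yang \cite{PengYang}, as shown by Chen and Wu \cite{ChenWu10}. The Hamiltonian system is then an anticipated forward-backward stochastic differential delayed equation (AFBSDDE). Coupled systems of this type were solved by monotonicity in \cite{ChenWu11,HLS}. A recent treatment of coupled equations with delay under a smallness condition is \cite{AmanManga}.

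The Hamiltonian system of a non-zero sum game need not be monotone, and even a linear-quadratic (LQ) game may have no equilibrium or many (Eisele \cite{Eisele}). Hamad\`ene \cite{Ham} restored monotonicity by assuming that certain coefficient matrices commute. Zhuang \cite{Zhuang}, whose paper is our starting point, proved a maximum principle and a verification theorem for nonlinear games of AFBSDDEs under partial information. Existence and uniqueness are obtained there only for LQ games with a common filtration, under commutation conditions. Other LQ games with memory are solved in \cite{CFMS,ANV}. These works leave open when a nonlinear game with delay has a unique equilibrium, and how the answer depends on what the players know.

It is known that noise can select an equilibrium. Frankel and Pauzner \cite{FP} showed this for a dynamic coordination game, and Foguen Tchuendom \cite{Foguen} and Delarue \cite{Del19} for mean field games. In these models the shocks are observed at once. In practice they are reported with a lag, and the lag differs from one player to another. We determine how old the information may be before the selection fails.

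Our games have additive noise, controls that act along the noise, separate strongly convex control costs, and bounded Lipschitz marginal rewards. The lags obey a triangle inequality, which allows non-nested filtrations and unobserved noise. Two numbers matter: the largest lag $\delta$ on a controlled component of the noise, and the strength $M$ of the interaction (Definition \ref{strength}). Let $T^*\in(0,\infty]$ be the first zero of
\[
t\longmapsto 1+\sum_{k\ge1}\frac{1}{k!}\Big(-\frac{2M^2}{\pi}\Big)^k\big((t-(k-1)\delta)^+\big)^k .
\]
We obtain three results. First, on a horizon $T<T^*$ the game has at most one equilibrium, and exactly one if each payoff is concave in its player's control (Theorem \ref{main}). Second, for every $T>T^*$ some concave game with the same $M$ and $\delta$ has at least three equilibria (Theorem \ref{sharp}). Thus uniqueness holds for all games of the class and all horizons if and only if
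\[
M^2\delta\le\frac{\pi}{2e}.
\]
Third, when there is no lag, the same argument solves fully coupled AFBSDDEs with bounded Lipschitz coefficients, additive non-degenerate noise and no dependence on $z$, for every horizon and every state delay (Corollary \ref{afb}). To our knowledge, neither the threshold nor a global result for such AFBSDDEs without monotonicity or smallness has appeared before.

The proof is a contraction on feedback laws in total variation. Its ingredients have a history. Changes of measure and total variation bounds are familiar from \cite{CN,CL}. Lemma \ref{gauss} is a case of the convex comparison of \cite{Hajek,EJS}. The triangle inequality expresses partial nestedness \cite{HoChu,RCL}. The number $1/e$ is the oscillation threshold for delay equations \cite{GL}, and the height of a Gaussian density also governs uniqueness in static global games \cite{MS}.

Our model does not contain that of \cite{Zhuang}: we do not treat a diffusion coefficient that depends on the state or the controls, or nonlinear recursive payoffs. The example in Theorem \ref{sharp} uses many players, and for a fixed number of players we do not find the best constant. We do not decide the case $T=T^*$, or whether equilibria always exist for $T>T^*$.

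Section 2 formulates the game and collects two lemmas. Section 3 solves a general forward-backward system with filters. Section 4 proves the threshold and its sharpness. Section 5 treats an LQ game with constraints, and Section 6 a pension fund.

\section{Preliminary results}

Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$, with augmented filtration $\F_t$. Fix a horizon $T>0$ and a state delay $\theta>0$, and write $x_\theta(t)=x(t-\theta)$. Vectors carry the Euclidean norm, matrices the operator norm, and $\top$ denotes the transpose. Conditional expectations of processes are taken in progressively measurable versions.

Let $\mathcal C$ be the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega(0)=0$, normed by $\|\omega\|_\infty=\max_j\sup_s|\omega^j(s)|$. For $\tau=(\tau^1,\dots,\tau^d)\in[0,T]^d$, put
\[
\omega^{[\tau]}(s)=\big(\omega^j(s\wedge\tau^j)\big)_{j\le d},\qquad I_\tau(s)=\mathrm{diag}\big(1_{\{s>\tau^j\}}\big)_{j\le d}.
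\]

There are $N$ players. Player $i$ observes $W^j$ with lag $\delta_{ij}\in[0,\infty]$. We set $\tau_i^j(t)=(t-\delta_{ij})^+$ and $\omega^{[i,t]}=\omega^{[\tau_i(t)]}$, and let $\G^i_t$ be the completion of $\sigma(W^{[i,t]})$. Player $i$ can act on a set $D_i\subseteq\{1,\dots,d\}$ of components, and $D=\bigcup_iD_i$.

\medskip
\textbf{H1.} There is $\delta\in[0,\infty)$ with $\delta_{ij}\le\delta$ for all $i$ and all $j\in D$. Moreover,
\[
\delta_{ij'}\le\delta_{ij}+\delta_{kj'}\qquad\text{for all players } i,k,\ \text{all } j\in D_k \text{ and all } j'.
\]

The second condition gives
\begin{equation}\label{nested}
\G^k_s\subseteq\G^i_t\qquad\text{whenever } j\in D_k \text{ and } 0<s\le\tau_i^j(t).
\end{equation}
H1 holds when each player has a single lag, $\delta_{ij}=\delta_i\le\delta$. It also holds when $D_i=\{i\}$ and player $i$ sees $W^i$ at once and the other components with lag $\delta$; these filtrations are not nested. In either case one may add uncontrolled components that nobody observes, like the noise $\bar W$ of \cite{Zhuang}.

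An admissible control of player $i$ is a square integrable $\G^i_t$-progressive process $v_i$ with values in a nonempty closed convex set $U_i\subseteq\R^{n_i}$. The state $x=x^v\in\R^n$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx(t)&=b(t,x(t),x_\theta(t))dt+\sigma(t)\Big[\sum_{i=1}^NB_i(t)v_i(t)dt+dW(t)\Big],\\
x(t)&=x_0(t),\qquad t\in[-\theta,0],
\end{aligned}
\right.
\end{equation}
where $x_0$ is a bounded deterministic Borel path. Player $i$ maximizes
\begin{equation}\label{payoff}
J_i(v)=\E\Big[\int_0^T\big\{l_i(t,x(t),x_\theta(t))-c_i(t,v_i(t))\big\}dt+\Phi_i(x(T))\Big].
\end{equation}
An admissible $u=(u_1,\dots,u_N)$ is a \emph{Nash equilibrium point} if $J_i(u)\ge J_i(v_i,u_{-i})$ for all $i$ and all admissible $v_i$. Controls that agree $dt\otimes d\mathbb P$-a.e.\ are identified. All coefficients are deterministic and Borel, and we use the following assumptions.

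\medskip
\textbf{H2.} The functions $b,l_i,\Phi_i$ are differentiable in the state variables, and their derivatives are Lipschitz in these variables, uniformly in $t$. The derivatives of $b$ are bounded. The functions $b$, $l_i$ and the derivatives of $l_i$ are bounded at $(x,x_\theta)=0$. The $n\times d$ matrix $\sigma$ is right-continuous and of bounded variation. The $d\times n_i$ matrix $B_i$ is bounded, and its $j$-th row vanishes for $j\notin D_i$. The cost $c_i$ is continuous, $-C\le c_i(t,v)\le C(1+|v|^2)$, and $c_i(t,v)-\frac12r_i(t)|v|^2$ is convex on $U_i$, where $\inf_tr_i(t)>0$.

\medskip
\textbf{H3.} The derivatives of $l_i$ and $\Phi_i$ are bounded.

\medskip
\textbf{H4.} For every $i$ and every admissible $v_{-i}$, the map $v_i\mapsto J_i(v_i,v_{-i})$ is concave.

\medskip
H4 holds, for instance, if $b$ is affine and $l_i,\Phi_i$ are concave.

\begin{remark}\rm
Linear anticipated recursive payoffs are included. Suppose that player $i$ maximizes $y_i(0)$, where
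\[
-dy_i=\{l_i-c_i+\alpha_i(t)y_i(t)+\beta_i(t)\E[y_i(t+\theta)|\F_t]\}dt-z_idW,
\]
with $y_i(T)=\Phi_i(x(T))$, $y_i=0$ after $T$, and bounded deterministic $\alpha_i$ and $\beta_i\ge0$. Let $\dot p_i(t)=\alpha_i(t)p_i(t)+\beta_i(t-\theta)p_i(t-\theta)$, with $p_i(0)=1$ and $p_i=0$ before $0$. Then $p_i>0$ on $[0,T]$. Integrating $p_i\E y_i$ by parts shows that $y_i(0)$ is (\ref{payoff}) with data $p_il_i$, $p_ic_i$ and $p_i(T)\Phi_i$.
\end{remark}

The controls enter (\ref{state}) only through
\[
\xi^v(t)=W(t)+\int_0^t\sum_iB_i(s)v_i(s)ds .
\]
For $\omega\in\mathcal C$, define $\int_0^t\sigma d\omega$ by integration by parts, and let $x(\cdot,\omega)$ solve $dx=b\,dt+\sigma d\omega$ with initial path $x_0$. By Gronwall's inequality, $\omega\mapsto x(\cdot,\omega)$ is Lipschitz in the uniform norm, and $x^v=x(\cdot,\xi^v)$. Let $Q_i(\cdot,\omega)$ solve
\begin{equation}\label{Q}
Q_i(t)=\Phi_{ix}(x(T))+\int_t^T\Big\{(b_x^\top Q_i+l_{ix})(s)+1_{\{s\le T-\theta\}}(b_{x_\theta}^\top Q_i+l_{ix_\theta})(s+\theta)\Big\}ds,
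\end{equation}
where the derivatives are evaluated along $x(\cdot,\omega)$. Since these derivatives are adapted, $q_i(t)=\E[Q_i(t,\xi^v)|\F_t]$ solves the usual anticipated adjoint equation. The \emph{marginal reward} and the \emph{best reply} of player $i$ are
\[
F_i(t,\omega)=B_i^\top(t)\sigma^\top(t)Q_i(t,\omega),\qquad
\hat v_i(t,\eta)=\mathop{\rm argmax}_{v\in U_i}\{\langle\eta,v\rangle-c_i(t,v)\}.
\]
By strong convexity, $\hat v_i(t,\cdot)$ is $1/r_i(t)$-Lipschitz and $\hat v_i(\cdot,0)$ is bounded. By Gronwall's inequality, $F_i$ has linear growth under H2. If H3 also holds, $F_i$ is bounded and Lipschitz in $\omega$, uniformly in $t$.

We call an admissible $u$ \emph{stationary} if
\begin{equation}\label{stat}
u_i(t)=\hat v_i\big(t,\E[F_i(t,\xi^u)|\G^i_t]\big)\quad\text{a.e.},\qquad i=1,\dots,N.
\end{equation}
The state equation, the adjoint equations and (\ref{stat}) form the Hamiltonian system of the game. The next lemma is the form that the maximum principle and the verification theorem of \cite{Zhuang} take here.

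\begin{lem}\label{mp}
Let H2 hold. Every Nash equilibrium point is stationary. If H4 also holds, every stationary control is a Nash equilibrium point.
\end{lem}

\textbf{Proof.} Fix $i$ and an admissible $v_i$, and put $u^\epsilon=(u_i+\epsilon(v_i-u_i),u_{-i})$. The derivative $x^1$ of the state at $\epsilon=0$ solves
\[
\dot x^1=b_xx^1+b_{x_\theta}x^1_\theta+\sigma B_i(v_i-u_i),\qquad x^1=0\text{ on }[-\theta,0].
\]
Integrate $\langle Q_i,x^1\rangle$ by parts and shift the advanced term by $\theta$. With $\hat F(t)=\E[F_i(t,\xi^u)|\G^i_t]$, dominated convergence gives
\begin{equation}\label{expand}
J_i(u^\epsilon)-J_i(u)=\E\int_0^T\big\{\epsilon\langle\hat F,v_i-u_i\rangle-c_i(t,u_i^\epsilon)+c_i(t,u_i)\big\}dt+o(\epsilon).
\end{equation}
If $u$ is an equilibrium, the convexity of $c_i$ gives
\[
\E\int_0^T\{\langle\hat F,v_i\rangle-c_i(t,v_i)\}dt\le\E\int_0^T\{\langle\hat F,u_i\rangle-c_i(t,u_i)\}dt.
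\]
Taking $v_i=\hat v_i(t,\hat F)$, the unique pointwise maximizer, yields (\ref{stat}). Conversely, if $u$ is stationary, the integrand in (\ref{expand}) is non-positive. Under H4 it follows that $\epsilon[J_i(v_i,u_{-i})-J_i(u)]\le J_i(u^\epsilon)-J_i(u)\le o(\epsilon)$. \eop

For $\kappa\ge0$, let $S=S_\kappa$ be the continuous solution of $S'(t)=-\kappa S(t-\delta)$ for $t>0$, with $S=1$ on $(-\infty,0]$. Explicitly,
\begin{equation}\label{S}
S_\kappa(t)=1+\sum_{k\ge1}\frac{(-\kappa)^k}{k!}\big((t-(k-1)\delta)^+\big)^k .
\end{equation}
Let $T^*(\kappa,\delta)$ be its first zero, or $\infty$ if there is none. For a real function $\phi$ on $[0,T]$, write
\[
\|\phi\|_{2,t}=\Big(\int_{(t-\delta)^+}^T\phi(s)^2ds\Big)^{1/2}.
\]

\begin{lem}\label{weight}
(a) $T^*(\kappa,\delta)=\infty$ if and only if $\kappa\delta\le1/e$.

(b) If $T\le T^*(\kappa,\delta)$, then $w(t)=S(t-\delta)^{1/2}$ is continuous on $[0,T]$ with values in $(0,1]$, and $\kappa\|w\|_{2,t}^2=w(t)^2-S(T)$.

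(c) Each of the inequalities $T<T^*(\kappa,\delta)$ and $T>T^*(\kappa,\delta)$ is preserved by small changes of $\kappa$.
\end{lem}

\textbf{Proof.} Part (a) is classical \cite{GL}, and we recall the argument. We may assume $\kappa\delta>0$. On $[0,T^*)$ the function $\lambda=-S'/S$ satisfies
\[
\lambda(t)=\kappa\exp\int_{(t-\delta)^+}^t\lambda(s)ds .
\]
If $\kappa\delta\le1/e$, this identity excludes a first time at which $\lambda=e\kappa$. So $S(t)\ge e^{-e\kappa t}$ and $T^*=\infty$. Conversely, let $T^*=\infty$. Then $S$ is non-increasing, and
\[
S(t)\ge S(t)-S(t+\delta/2)\ge\tfrac12\kappa\delta S(t-\delta/2),\qquad t\ge0.
\]
Using this twice shows that $\lambda$ is bounded. Hence $\ell=\liminf_{t\to\infty}\lambda(t)\in[\kappa,\infty)$ satisfies $\ell\ge\kappa e^{\ell\delta}\ge e\kappa\delta\ell$, and so $\kappa\delta\le1/e$.

Part (b) follows by integrating the equation of $S$ over $[(t-\delta)^+,T]$; note that $T^*<\infty$ forces $\delta>0$. For (c), the function (\ref{S}) is jointly continuous in $(\kappa,t)$. It changes sign at a finite $T^*$, because $S'(T^*)=-\kappa S(T^*-\delta)<0$. \eop

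\section{A forward-backward system with filters}

In this section we solve a system that contains the Hamiltonian system of the game. Let $\mathbb B$ be the product of the closed unit balls of $\R^{n_1},\dots,\R^{n_N}$, with $|\eta|_*=\max_i|\eta_i|$. Consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\xi(t)&=W(t)+\int_0^th(s,\xi,Y(s))ds,\\
Y_i(t)&=\E[G_i(t,\xi,Y(\cdot))|\G^i_t],\qquad i=1,\dots,N.
\end{aligned}
\right.
\end{equation}
A solution consists of a continuous process $\xi$ and a $\mathbb B$-valued process $Y$, with $Y_i$ progressive for $\G^i_t$, such that the first line holds a.s.\ and the second holds $dt\otimes d\mathbb P$-a.e.

\medskip
\textbf{H5.} We have $h(t,\omega,\eta)=\sum_ih_i(t,\omega^{[i,t]},\eta_i)$. Each $h_i$ is bounded, Borel, and Lipschitz in its last two variables uniformly in $t$, and $h_i^j=0$ for $j\notin D_i$. Each $G_i:[0,T]\times\mathcal C\times L^2(0,T;\mathbb B)\to\R^{n_i}$ is Borel, with $|G_i|\le1$. For some constants $L,M,\Lambda$,
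\begin{align*}
|h(t,\omega,\eta)-h(t,\omega',\eta')|&\le L\|\omega-\omega'\|_\infty+M|\eta-\eta'|_*,\\
|G_i(t,\omega,\eta(\cdot))-G_i(t,\omega',\eta'(\cdot))|&\le L\|\omega-\omega'\|_\infty+\Lambda\big\||\eta-\eta'|_*\big\|_{2,t}.
\end{align*}

We need three lemmas. The first says that a player who knows a piece of $W$ also knows the same piece of $\xi$.

\begin{lem}\label{meas}
Let H1 hold. Let $e_k(s,\omega)$ be bounded random $\R^d$-valued maps, $\G^k_s$-progressive for each $\omega\in\mathcal C$ and uniformly Lipschitz in $\omega$, with $e_k^j=0$ for $j\notin D_k$. Then
\[
\xi(t)=W(t)+\sum_k\int_0^te_k(s,\xi^{[k,s]})ds
\]
has a unique solution, and $\xi^{[i,t]}$ is $\G^i_t$-measurable for all $i$ and $t$.
\end{lem}

\textbf{Proof.} The path $\xi^{[k,s]}$ depends only on $\xi$ up to time $s$. So the Picard iterates starting from $W$ converge pathwise to the unique solution. Suppose that one iterate has the asserted measurability. Along it, $e_k(s,\xi^{[k,s]})$ is $\G^k_s$-progressive. For $j\in D_k$ and $s\le\tau_i^j(t)$, the integral of its $j$-th component over $[0,s]$ is $\G^i_t$-measurable by (\ref{nested}). Hence the next iterate has the same property, and so does the limit. \eop

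The second lemma is the source of the factor $2/\pi$. Pinsker's inequality would give the constant $1$ in its place, which is not sharp here.

\begin{lem}\label{gauss}
Let $\mathcal M$ be a continuous martingale for a filtration $\mathcal H_s$, with $\mathcal M_0=0$ and $d\langle\mathcal M\rangle_s\le\phi(s)^2ds$ for a deterministic $\phi\in L^2(0,T)$. Then $Z=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$ satisfies
\[
\E\big[|Z_T-1|\,\big|\,\mathcal H_0\big]\le\sqrt{2/\pi}\,\|\phi\|_{L^2(0,T)} .
\]
\end{lem}

\textbf{Proof.} Let $\chi$ be standard normal, and put $V(z,s)=\E|ze^{\sqrt s\chi-s/2}-1|$ for $z,s>0$. This function is smooth and convex in $z$, it solves $V_s=\frac12z^2V_{zz}$, and $V(z,s)\ge|z-1|$. Put $s(t)=\epsilon+\int_t^T\phi^2dr$. It\^o's formula gives
\[
dV(Z_t,s(t))=V_zdZ_t+\tfrac12Z_t^2V_{zz}\big(d\langle\mathcal M\rangle_t-\phi(t)^2dt\big).
\]
So $V(Z_t,s(t))$ is a non-negative supermartingale, and $\E[|Z_T-1|\,|\,\mathcal H_0]\le V(1,s(0))$. Now $V(1,s)$ is the $L^1$ distance between the densities of $\chi$ and $\chi+\sqrt s$. It equals $2\mathbb P(|\chi|\le\sqrt s/2)\le\sqrt{2s/\pi}$. Let $\epsilon\to0$. \eop

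By a \emph{drift} we mean a bounded Borel map $a:[0,T]\times\mathcal C\to\R^d$ such that $a(s,\omega)$ depends only on $\omega$ up to time $s$ and is Lipschitz in $\omega$, uniformly in $s$. For $\zeta\in\mathcal C$, let $X=\Gamma^a_\tau(\zeta)$ be the unique solution of
\[
X(s)=\zeta(s)+\int_0^sI_\tau(r)a(r,X)dr .
\]
By Gronwall's inequality it is continuous in $(\tau,\zeta)$. For a bounded Borel function $f$ on $\mathcal C$, set
\[
\mathcal K^a_\tau f(\omega)=\E f\big(\Gamma^a_\tau(\omega^{[\tau]}+W-W^{[\tau]})\big).
\]
This is the mean of $f$ when each component follows $\omega^j$ up to time $\tau^j$ and then continues with drift $a^j$.

\begin{lem}\label{compare}
Fix $\tau$ and a drift $a$. Let $\G$ be the completion of $\sigma(W^{[\tau]})$, and let $\mathcal H_s=\F_s\vee\G$. Let $X$ be a continuous process such that $X^{[\tau]}$ is $\G$-measurable and
\[
X=X^{[\tau]}+W-W^{[\tau]}+\int_0^\cdot I_\tau(s)\gamma(s)ds
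\]
for a bounded $\mathcal H_s$-progressive $\gamma$. Suppose that $|I_\tau(s)(\gamma(s)-a(s,X))|\le\phi(s)$ a.e., with $\phi$ deterministic. Then, for every vector-valued Borel $f$ with $|f|\le1$,
\[
\big|\E[f(X)|\G]-\mathcal K^a_\tau f(X)\big|\le\sqrt{2/\pi}\,\|\phi\|_{L^2(0,T)}\quad\text{a.s.}
\]
\end{lem}

\textbf{Proof.} The process $\tilde W=W-W^{[\tau]}$ is an $\mathcal H_s$-martingale with bracket $\int I_\tau ds$, and $\mathcal H_0=\G$. Put $\beta=I_\tau(\gamma-a(\cdot,X))$. Let $Z$ be the stochastic exponential of $-\int\langle\beta,d\tilde W\rangle$, and let $\mathbb Q=Z_T\mathbb P$. By the theorems of Girsanov and L\'evy, under $\mathbb Q$ the process $\tilde W'=\tilde W+\int\beta ds$ is independent of $\G$ and has the law that $\tilde W$ has under $\mathbb P$. Also $X=\Gamma^a_\tau(X^{[\tau]}+\tilde W')$. Since $\E[Z_T|\G]=1$, we get
\[
\mathcal K^a_\tau f(X)=\E^{\mathbb Q}[f(X)|\G]=\E[Z_Tf(X)|\G].
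\]
Lemma \ref{gauss} finishes the proof. \eop

\begin{theorem}\label{wp}
Let H1 and H5 hold, and put $\kappa=(\Lambda+\sqrt{2/\pi}\,M)^2$. If $T<T^*(\kappa,\delta)$, then (\ref{sys}) has a unique solution. It has the form $Y_i(t)=\Y_i(t,\xi^{[i,t]})$, where $\Y_i$ is deterministic and Lipschitz in the path.
\end{theorem}

\textbf{Proof.} Take $w$ from Lemma \ref{weight}(b), and let $\lambda_0=(1-S(T))^{1/2}<1$. Since $w\le1$,
\begin{equation}\label{key}
\sqrt\kappa\,\|w\|_{2,t}\le\lambda_0w(t),\qquad t\in[0,T].
\end{equation}
We have $h^j=0$ for $j\notin D$, and $\tau_i^j(t)\ge(t-\delta)^+$ for $j\in D$. Therefore
\begin{equation}\label{window}
I_{\tau_i(t)}(s)h(s,\cdot,\cdot)=0\qquad\text{for } s\le(t-\delta)^+ .
\end{equation}

Put $K=L(1+\sqrt T)/((1-\lambda_0)\min w)$. Let $\mathcal Y$ be the set of Borel maps $\Y:[0,T]\times\mathcal C\to\mathbb B$ such that
\[
\Y_i(t,\omega)=\Y_i(t,\omega^{[i,t]}),\qquad |\Y(t,\omega)-\Y(t,\omega')|_*\le Kw(t)\|\omega-\omega'\|_\infty .
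\]
It is complete for the distance $\sup_{t,\omega}|\Y-\Y'|_*/w(t)$. For $\Y\in\mathcal Y$, define
\[
a(s,\omega)=h(s,\omega,\Y(s,\omega)),\qquad f_{i,t}(\omega)=G_i(t,\omega,\Y(\cdot,\omega)),
\]
\[
\Psi(\Y)_i(t,\omega)=\mathcal K^a_{\tau_i(t)}f_{i,t}(\omega).
\]
Then $a$ is a drift. The map $\Psi(\Y)$ is Borel and $\mathbb B$-valued, and its $i$-th component depends only on $(t,\omega^{[i,t]})$. In each step below we fix $i$ and $t$, and write $\tau=\tau_i(t)$, $f=f_{i,t}$ and $\tilde W=W-W^{[\tau]}$.

\emph{Step 1: $\Psi$ maps $\mathcal Y$ into itself.} Let $\omega,\omega'\in\mathcal C$ and $g=(\omega'-\omega)^{[\tau]}$. Put $X'=\Gamma^a_\tau(\omega'^{[\tau]}+\tilde W)$ and $X=X'-g$. By H5,
\[
|f(X')-f(X)|\le(L+\Lambda K\|w\|_{2,t})\|g\|_\infty .
\]
The process $X$ satisfies the hypothesis of Lemma \ref{compare} with $X^{[\tau]}=\omega^{[\tau]}$ and $\gamma(s)=a(s,X+g)$. By (\ref{window}), we may take $\phi(s)=(L+MKw(s))\|g\|_\infty1_{\{s>(t-\delta)^+\}}$. Hence
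\[
|\E f(X)-\mathcal K^a_\tau f(\omega)|\le\big(L\sqrt T+\sqrt{2/\pi}\,MK\|w\|_{2,t}\big)\|g\|_\infty .
\]
Since $\E f(X')=\mathcal K^a_\tau f(\omega')$, these two bounds and (\ref{key}) give
\[
|\Psi(\Y)_i(t,\omega')-\Psi(\Y)_i(t,\omega)|\le\big(L(1+\sqrt T)+\lambda_0Kw(t)\big)\|g\|_\infty\le Kw(t)\|\omega'-\omega\|_\infty .
\]

\emph{Step 2: $\Psi$ is a contraction.} Let $\Y,\Y'\in\mathcal Y$ be at distance $\rho$, and let $a',f'$ correspond to $\Y'$. Then $|f'-f|\le\Lambda\rho\|w\|_{2,t}$ and $|a'(s,\cdot)-a(s,\cdot)|\le M\rho w(s)$. Apply Lemma \ref{compare} to $X=\Gamma^{a'}_\tau(\omega^{[\tau]}+\tilde W)$ and use (\ref{window}). We obtain
\[
|\mathcal K^{a'}_\tau f'(\omega)-\mathcal K^a_\tau f(\omega)|\le(\Lambda+\sqrt{2/\pi}\,M)\rho\|w\|_{2,t}\le\lambda_0\rho w(t).
\]
From now on, $\Y$ is the unique fixed point of $\Psi$.

\emph{Step 3: existence.} Let $\xi$ solve $\xi=W+\int a(s,\xi)ds$, and put $Y(t)=\Y(t,\xi)$. By Lemma \ref{meas}, the continuous path-valued process $t\mapsto\xi^{[i,t]}$ is $\G^i_t$-adapted. So $Y_i$ is $\G^i_t$-progressive. Lemma \ref{compare} with $\phi=0$ gives
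\[
\E[G_i(t,\xi,Y)|\G^i_t]=\E[f(\xi)|\G^i_t]=\mathcal K^a_\tau f(\xi)=Y_i(t).
\]

\emph{Step 4: uniqueness.} Let $(\xi,Y)$ be any solution; we do not assume that it has feedback form. Let $\rho<\infty$ be the $dt\otimes d\mathbb P$-essential supremum of $|Y(s)-\Y(s,\xi)|_*/w(s)$. By H5,
\[
|G_i(t,\xi,Y)-f(\xi)|\le\Lambda\rho\|w\|_{2,t}\quad\text{a.s.}
\]
Lemma \ref{meas}, with $e_k(s,\omega)=h_k(s,\omega,Y_k(s))$, shows that $\xi^{[\tau]}$ is $\G^i_t$-measurable. So Lemma \ref{compare} applies to $X=\xi$, with $\gamma(s)=h(s,\xi,Y(s))$ and $\phi(s)=M\rho w(s)1_{\{s>(t-\delta)^+\}}$. Since $\mathcal K^a_\tau f=\Y_i(t,\cdot)$, it follows that
\[
|Y_i(t)-\Y_i(t,\xi)|\le\sqrt\kappa\,\rho\|w\|_{2,t}\le\lambda_0\rho w(t)\quad\text{a.e.}
\]
Thus $\rho\le\lambda_0\rho$, and $\rho=0$. Then $\xi$ solves the equation of Step 3, whose solution is unique. \eop

When $\delta=0$ we have $T^*=\infty$ for every $\kappa$. This gives an analogue of the theorem of \cite{Del02} for equations with delay and anticipation. Write $y_{\theta^+}(t)=\E[y(t+\theta)|\F_t]$.

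\begin{cor}\label{afb}
Let $\tilde b,\tilde f,\tilde g$ be deterministic, bounded, Borel, and Lipschitz in the space variables uniformly in $t$. Let $\sigma$ be a right-continuous $d\times d$ matrix function of bounded variation with bounded inverse. Let $x_0$ and $\varphi$ be bounded deterministic Borel paths. Then, for all $T$ and $\theta$ and any dimension of $y$, the fully coupled AFBSDDE
\[
\left\{
\begin{aligned}
dx&=\tilde b(t,x,x_\theta,y,y_{\theta^+})dt+\sigma(t)dW,\\
-dy&=\tilde f(t,x,x_\theta,y,y_{\theta^+})dt-z\,dW,\\
x&=x_0\text{ on }[-\theta,0],\quad y(T)=\tilde g(x(T)),\quad y=\varphi\text{ on }(T,T+\theta]
\end{aligned}
\right.
\]
has a unique square integrable adapted solution $(x,y,z)$.
\end{cor}

\textbf{Proof.} Take $N=1$, $D_1=\{1,\dots,d\}$ and all lags zero. Let $x(t,\omega)=x_0(0)+\int_0^t\sigma d\omega$ for $t\ge0$, and $x=x_0$ before $0$. For a constant $C_0$, put
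\[
h(t,\omega,\eta)=\sigma^{-1}(t)\tilde b(t,x,x_\theta,C_0\eta),\qquad
\Xi(t)=\tilde g(x(T))+\int_t^T\tilde f(s,x,x_\theta,C_0\eta(s))ds,
\]
with $\Xi(t)=\varphi(t)$ for $t>T$. Set $G_1(t,\omega,\eta)=(\Xi(t),\Xi(t+\theta))/C_0$. The bound on $\Xi$ does not depend on $C_0$, so H5 holds for large $C_0$. By martingale representation, the relations $x=x(\cdot,\xi)$ and $(y,y_{\theta^+})=C_0Y$ give a bijection between the solutions of the AFBSDDE and those of (\ref{sys}). Apply Theorem \ref{wp}. \eop

\section{The threshold for Nash equilibrium points}

We return to the game (\ref{state})--(\ref{payoff}).

\begin{definition}\label{strength}\rm
The game has \emph{strength at most $M$} if there are bounded Borel functions $o_i(t)$ and $m_i(t)$ such that, for all $t$ and $\omega$,
\[
|F_i(t,\omega)-o_i(t)|\le m_i(t)\quad(i=1,\dots,N),\qquad \sum_{i=1}^N\frac{|B_i(t)|\,m_i(t)}{r_i(t)}\le M .
\]
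\end{definition}

Thus $M$ bounds how far the best replies can move the drift, in units of the noise. Under H2 and H3 every game has finite strength. Only the range of the marginal rewards enters $M$, and not their Lipschitz constants.

\begin{theorem}\label{main}
Let H1--H3 hold, and let the game have strength at most $M$. Suppose that $T<T^*(2M^2/\pi,\delta)$, which is true for every $T$ if $M^2\delta\le\pi/(2e)$. Then there is exactly one stationary control, and so there is at most one Nash equilibrium point. If H4 also holds, there is exactly one Nash equilibrium point.
\end{theorem}

\textbf{Proof.} By Lemma \ref{weight}(c), we may add a small positive constant to each $m_i$, increase $M$ accordingly, and keep the inequality $T<T^*$. So assume $\inf_tm_i(t)>0$. Put
\[
G_i(t,\omega)=\frac{F_i(t,\omega)-o_i(t)}{m_i(t)},\qquad h_i(t,\eta_i)=B_i(t)\hat v_i\big(t,o_i(t)+m_i(t)\eta_i\big).
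\]
Then H5 holds with the given $M$ and with $\Lambda=0$, so $\kappa=2M^2/\pi$.

If $(\xi,Y)$ solves (\ref{sys}), then $u_i=\hat v_i(t,o_i+m_iY_i)$ is admissible, $\xi=\xi^u$, and (\ref{stat}) holds. Conversely, if $u$ is stationary, then $\xi^u$ and $Y_i(t)=\E[G_i(t,\xi^u)|\G^i_t]$ solve (\ref{sys}), and $u$ is recovered from $Y$ by the same formula. The result follows from Theorem \ref{wp} and Lemmas \ref{mp} and \ref{weight}(a). \eop

We now show that $T^*$ cannot be improved. In the example the players act one after another, and each of them tries to follow the sign of a weighted sum of the increments that he or she has not yet seen.

\begin{theorem}\label{sharp}
Let $M,\delta>0$ and $T>T^*(2M^2/\pi,\delta)$. Then for some $N$ there is an $N$-player game on $[0,T]$ that satisfies H1--H4, has strength at most $M$, and has at least three Nash equilibrium points. In this game the noise and the controls are scalar, and all lags equal $\delta$.
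\end{theorem}

\textbf{Proof.} Put $\kappa=2M^2/\pi$. By Lemma \ref{weight}(c), there is $\kappa'<\kappa$ with $T'=T^*(\kappa',\delta)<T$. By Lemma \ref{weight}(b), there is a positive continuous function $w$ on $[0,T']$ with
\begin{equation}\label{eigen}
\kappa'\int_{(t-\delta)^+}^{T'}w(s)^2ds=w(t)^2 .
\end{equation}
Let $\chi$ be standard normal. For $\epsilon,\varsigma>0$, define
\[
g_\epsilon(\varsigma)=\frac{\varsigma^2}{\epsilon}\,\E\cosh^{-2}\Big(\frac{\varsigma\chi}{\epsilon}\Big)
=\frac{\varsigma}{\sqrt{2\pi}}\int_{\R}\frac{e^{-\epsilon^2y^2/(2\varsigma^2)}}{\cosh^2y}dy .
\]
As $\epsilon\to0$, this tends to $\sqrt{2/\pi}\,\varsigma$. Since $\kappa>\kappa'$, we can fix $\epsilon$ with $Mg_\epsilon(1/\sqrt{\kappa'})>1$.

Let $\Delta=T'/N$, and for $k=1,\dots,N$ put
\[
E_k=[(k-1)\Delta,k\Delta),\qquad w_k=w(k\Delta),\qquad A_k=\{1\le j\le N:(j-1)\Delta\ge k\Delta-\delta\},
\]
\[
\varsigma_k^2=\frac{\Delta}{w_k^2}\sum_{j\in A_k}w_j^2 .
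\]
By (\ref{eigen}) and the uniform continuity of $w$, we have $\max_k|\varsigma_k^2-1/\kappa'|\to0$ as $N\to\infty$. Fix $N$ so large that
\begin{equation}\label{choice}
\Delta<\min(\delta,\epsilon/M),\qquad Mg_\epsilon(\varsigma_k)>1\quad\text{for all }k.
\end{equation}
In particular $k\in A_k$.

Take $d=1$, $n=N$, $D_k=\{1\}$, $\delta_{k1}=\delta$, $U_k=\R$, $x_0=0$, $b=0$ and $l_k=0$. The remaining data are
\[
B_k=1_{E_k},\qquad \sigma_k=\sum_{j\in A_k}\frac{w_j}{w_k}1_{E_j},\qquad c_k(v)=\frac{v^2}2,\qquad \Phi_k(x)=M\epsilon\log\cosh\frac{x_k}{\epsilon},
\]
where $\sigma_k$ is the $k$-th row of $\sigma$. Then H1--H3 hold. Since $\sigma_k=1$ on $E_k$,
\[
F_k(t,\omega)=1_{E_k}(t)\,M\tanh\big(x_k(T,\omega)/\epsilon\big).
\]
The intervals $E_k$ are disjoint, so the strength is at most $M$. The second derivative of $J_k$ in a direction $e$ of player $k$'s own control is at most
\[
\frac M\epsilon\E\Big(\int_{E_k}e\,dt\Big)^2-\E\int_0^Te^2dt\le\Big(\frac{M\Delta}\epsilon-1\Big)\E\int_0^Te^2dt\le0 .
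\]
Hence H4 holds.

Consider deterministic controls $u_k=\nu_k1_{E_k}$ with $\nu\in\R^N$. Then $x_k(T)$ is normal, with variance $\varsigma_k^2$ and mean
\[
\mu_k(\nu)=\frac{\Delta}{w_k}\sum_{j\in A_k}w_j\nu_j .
\]
It depends only on the increments of $W$ after time $(k\Delta-\delta)^+$, so it is independent of $\G^k_t$ for $t\in E_k$. By Lemma \ref{mp}, $u$ is an equilibrium if and only if $\nu=\Theta(\nu)$, where
\[
\Theta_k(\nu)=M\,\E\tanh\frac{\mu_k(\nu)+\varsigma_k\chi}{\epsilon}.
\]
The map $\Theta$ is continuous, odd, bounded and order preserving. For $\mathbf w=(w_1,\dots,w_N)$ we have $\mu_k(\mathbf w)=\varsigma_k^2w_k$. So, by (\ref{choice}),
\[
\frac{d}{ds}\Theta_k(s\mathbf w)\Big|_{s=0}=Mg_\epsilon(\varsigma_k)w_k>w_k .
\]
Thus $\Theta(s\mathbf w)\ge s\mathbf w$ for some small $s>0$. The iterates of $\Theta$ from $s\mathbf w$ increase to a fixed point $\nu^*$ with positive entries. The vectors $0$, $\nu^*$ and $-\nu^*$ give three equilibria. \eop

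Combining the two theorems with Lemma \ref{weight}(a), we obtain the threshold.

\begin{cor}
Let $M>0$ and $\delta\ge0$. The following are equivalent.

(a) For every horizon and every number of players, each game that satisfies H1--H4 with this $\delta$ and has strength at most $M$ has exactly one Nash equilibrium point.

(b) $M^2\delta\le\pi/(2e)$.
\end{cor}

\begin{remark}\rm
The multiplicity in Theorem \ref{sharp} is caused by the lag: by Theorem \ref{main}, the same game with zero lags has exactly one equilibrium. If the noise in (\ref{state}) is multiplied by $\varepsilon$ and the drift is unchanged, then $M$ becomes $M/\varepsilon$. So arbitrarily small noise selects an equilibrium under H1--H4, provided that $\delta\le\pi\varepsilon^2/(2eM^2)$.
\end{remark}

\begin{remark}\label{two}\rm
The order of the threshold is already correct for two players. Take $T=\delta$, all lags equal to $\delta$, $x_0=0$, $dx_i=v_idt+dW^i$, $l_i=0$ and $c_i=v^2/2$. For $\{i,j\}=\{1,2\}$, take the concave rewards
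\[
\Phi_i(x)=-\tfrac M2\big(\delta+(x_i-2x_j)^2\big)^{1/2}.
\]
The strength is at most $M$. With $\psi(z)=z/\sqrt{1+z^2}$, a common constant control $\nu$ is an equilibrium if and only if $\nu=\frac M2\E\psi(\sqrt\delta\,\nu+\sqrt5\,\chi)$. This equation has at least three solutions once $M\sqrt\delta\,\E\psi'(\sqrt5\,\chi)>2$.
\end{remark}

\section{A linear quadratic case}

Quadratic rewards violate H3, but compact control sets can take its place. In (\ref{state})--(\ref{payoff}), let
\[
b=A(t)x+\bar A(t)x_\theta,\qquad l_i=\tfrac12\langle O_i(t)x,x\rangle,\qquad \Phi_i=\tfrac12\langle P_ix,x\rangle,\qquad c_i=\tfrac12\langle R_i(t)v,v\rangle .
\]
Here $A,\bar A,O_i$ are bounded, $O_i$ and $P_i$ are symmetric and non-positive, and $R_i$ is continuous, symmetric and positive definite, with least eigenvalue $r_i(t)$. The matrices $\sigma$ and $B_i$ are as in H2. Then H2 and H4 hold.

By (\ref{Q}), $F_i(t,\cdot)$ is affine. Its linear part $F_i^0(t,\cdot)$ satisfies $|F_i^0(t,\omega)|\le L_0\|\omega\|_\infty$ for some $L_0>0$. Suppose that the sets $U_i$ are compact, and choose positive constants
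\[
K_0\ge\sup_{t,\ v_i\in U_i}\Big|\sum_iB_i(t)v_i\Big|,\qquad \beta_0\ge\sup_t\sum_i\frac{|B_i(t)|}{r_i(t)} .
\]
None of these three constants depends on the lags.

\begin{theorem}\label{lq}
Let H1 hold, and let the sets $U_i$ be compact. If
\[
\delta\,L_0^2\beta_0^2\big(\sqrt T+\sqrt{2/\pi}\,K_0T\big)^2\le1/e,
\]
then the LQ game has exactly one Nash equilibrium point. In particular, for $\delta=0$ this holds on every horizon, with no commutation condition.
\end{theorem}

\textbf{Proof.} Let $u$ be admissible, and put $\gamma=\sum_kB_ku_k$ and $\tau=\tau_i(t)$. Then $\xi=\xi^u$ satisfies
\[
\xi=\xi^{[\tau]}+(W-W^{[\tau]})+\int_0^\cdot I_\tau\gamma ds .
\]
The first term is $\G^i_t$-measurable by Lemma \ref{meas}. The second is centered and independent of $\G^i_t$. Hence, with $C_0=L_0K_0T$,
\begin{equation}\label{split}
\E[F_i(t,\xi)|\G^i_t]=F_i(t,\xi^{[i,t]})+C_0Y_i(t),\qquad
Y_i(t)=\frac1{C_0}\E\Big[F_i^0\Big(t,\int_0^\cdot I_\tau\gamma ds\Big)\Big|\G^i_t\Big],
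\end{equation}
and $|Y_i|\le1$. Define
\begin{align*}
h_i(t,\omega,\eta_i)&=B_i(t)\hat v_i\big(t,F_i(t,\omega)+C_0\eta_i\big),\\
G_i(t,\omega,\eta(\cdot))&=\frac1{C_0}F_i^0\Big(t,\int_0^\cdot I_{\tau_i(t)}(s)h(s,\omega,\eta(s))ds\Big).
\end{align*}
By (\ref{window}) and the Cauchy--Schwarz inequality, H5 holds with $M=C_0\beta_0$ and $\Lambda=L_0\beta_0\sqrt T$.

By (\ref{split}), a stationary $u$ gives a solution of (\ref{sys}), and
\[
u_i(t)=\hat v_i\big(t,F_i(t,\xi^{[i,t]})+C_0Y_i(t)\big).
\]
Conversely, for a solution of (\ref{sys}), this formula defines an admissible control by Lemma \ref{meas}, and that control is stationary by (\ref{split}). The hypothesis says that $\kappa\delta\le1/e$. Apply Theorem \ref{wp} and Lemma \ref{mp}. \eop

\begin{remark}\rm
Some boundedness is needed. If $U_i=\R^{n_i}$, then taking expectations in the Hamiltonian system gives the system of the corresponding deterministic game. That system may have no solution \cite{Eisele}, and then additive noise does not help.
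\end{remark}

\section{An example in finance}

We take the pension fund with delayed surplus of \cite{Zhuang}, which goes back to Federico \cite{Federico}. In \cite{Zhuang} the risk functional is linear, so neither manager's choice depends on that of the other. Here the managers have different nonlinear terminal rewards, and they receive market reports with different lags.

The fund holds a fixed amount $\varpi>0$ in a stock with return $\mu$ and volatility $\sigma_0>0$. Its wealth follows
\[
dx=\big[rx+(\mu-r)\varpi-\alpha(x-x_\theta)-v_1-v_2\big]dt+\varpi\sigma_0dW^1+\bar\sigma dW^2,
\]
with constant coefficients, $\alpha>0$, and a bounded deterministic initial path. Manager $i$ sees $W^1$ with lag $\delta_i$, never sees $W^2$, and consumes at a rate $v_i\in[0,\bar v]$. The payoffs are
\[
J_i=\E\Big[\int_0^Te^{-\beta t}L_i\frac{v_i(t)^\gamma}{\gamma}dt+\Phi_i(x(T))\Big],\qquad i=1,2,
\]
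where $L_i>0$ and $0<\gamma<1$. The function $\Phi_i$ is concave and has a Lipschitz derivative with $0\le\Phi_i'\le K_i$. For example, $-\Phi_i$ may be a smoothed shortfall below a funding target.

Assumptions H1--H4 hold with $\delta=\max(\delta_1,\delta_2)$, $D_i=\{1\}$ and
\[
B_i=\Big(-\frac1{\varpi\sigma_0},0\Big)^\top,\qquad r_i(t)=(1-\gamma)L_ie^{-\beta t}\bar v^{\gamma-2}.
\]
By (\ref{Q}), $F_i(t,\omega)=-\psi(t)\Phi_i'(x(T,\omega))$, where $\psi>0$ is the deterministic solution of
\[
-\psi'(t)=(r-\alpha)\psi(t)+\alpha\psi(t+\theta)1_{\{t\le T-\theta\}},\qquad\psi(T)=1 .
\]
So we may take $m_i=-o_i=K_i\psi/2$, and the strength is at most
\[
M=\frac{\bar v^{2-\gamma}}{2(1-\gamma)\varpi\sigma_0}\Big(\frac{K_1}{L_1}+\frac{K_2}{L_2}\Big)\max_{t\le T}e^{\beta t}\psi(t).
\]
Theorem \ref{main} and (\ref{stat}) give the following result.

\begin{pro}
If $M^2\max(\delta_1,\delta_2)\le\pi/(2e)$, the pension fund game has exactly one Nash equilibrium point. It is the unique admissible solution of
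\[
u_i(t)=\min\Big\{\bar v,\ \Big(L_i^{-1}e^{\beta t}\psi(t)\,\E[\Phi_i'(x^u(T))|\G^i_t]\Big)^{\frac1{\gamma-1}}\Big\},\qquad i=1,2,
\]
where a negative power of zero is read as $+\infty$.
\end{pro}

\begin{thebibliography}{99}

\bibitem{ANV} E. Abi Jaber, E. Neuman and M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.

\bibitem{AmanManga} A. Aman and C. Manga, Asymptotic properties for fully coupled delayed forward-backward stochastic differential equations, arXiv:2606.19925.

\bibitem{CFMS} R. Carmona, J.-P. Fouque, S. M. Mousavi and L.-H. Sun, Systemic risk and stochastic games with delay, arXiv:1607.06373.

\bibitem{CL} R. Carmona and D. Lacker, A probabilistic weak formulation of mean field games and applications, Ann. Appl. Probab. 25 (2015), 1189--1231.

\bibitem{ChenWu10} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, Automatica 46 (2010), 1074--1080.

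\bibitem{ChenWu11} L. Chen and Z. Wu, A type of general forward-backward stochastic differential equations and applications, Chin. Ann. Math. Ser. B 32 (2011), 279--292.

\bibitem{CN} P. Cheridito and K. Nam, Multidimensional quadratic and subquadratic BSDEs with special structure, Stochastics 87 (2015), 871--884.

\bibitem{Del02} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002), 209--286.

\bibitem{Del19} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, arXiv:1804.03561.

\bibitem{Eisele} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games, J. Optim. Theory Appl. 37 (1982), 443--468.

\bibitem{EJS} N. El Karoui, M. Jeanblanc-Picqu\'e and S. Shreve, Robustness of the Black and Scholes formula, Math. Finance 8 (1998), 93--126.

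\bibitem{Federico} S. Federico, A stochastic control problem with delay arising in a pension fund model, Finance Stoch. 15 (2011), 421--459.

\bibitem{Foguen} R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, Dyn. Games Appl. 8 (2018), 199--210.

\bibitem{FP} D. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, Quart. J. Econ. 115 (2000), 285--304.

\bibitem{GL} I. Gy\H{o}ri and G. Ladas, Oscillation Theory of Delay Differential Equations, Clarendon Press, Oxford, 1991.

\bibitem{Hajek} B. Hajek, Mean stochastic comparison of diffusions, Z. Wahrsch. Verw. Gebiete 68 (1985), 315--329.

\bibitem{Ham} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations, Stoch. Anal. Appl. 17 (1999), 117--130.

\bibitem{HoChu} Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, IEEE Trans. Automat. Control 17 (1972), 15--22.

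\bibitem{HRT} K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.

\bibitem{HuPeng} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.

\bibitem{HLS} J. Huang, X. Li and J. Shi, Forward-backward linear quadratic stochastic optimal control problem with delay, Systems Control Lett. 61 (2012), 623--630.

\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994), 339--359.

\bibitem{MS} S. Morris and H. S. Shin, Global games: theory and applications, in Advances in Economics and Econometrics, Cambridge University Press, 2003.

\bibitem{PengWu} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, SIAM J. Control Optim. 37 (1999), 825--843.

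\bibitem{PengYang} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, Ann. Probab. 37 (2009), 877--902.

\bibitem{RCL} M. Rotkowitz, R. Cogill and S. Lall, Convexity of optimal control over networks with delays and arbitrary topology, Int. J. Systems, Control and Communications 2 (2010), 30--54.

\bibitem{Zhuang} Y. Zhuang, Non-zero sum differential games of forward-backward stochastic differential delayed equations under partial information and application, arXiv preprint, February 2017.

\end{thebibliography}

\end{document}
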